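\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Loss}{\mathcal L}
\newcommand{\gopt}{\gamma^{\mathrm{opt}}}
\newcommand{\Topt}{\Theta^{\mathrm{opt}}}
\newcommand{\dpar}{d_{\mathrm{par}}}
\newcommand{\dfun}{d_{\mathrm{fun}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}

\title{Implicit bias of any algorithm on ReLU networks:\\
sharp bounds at depth two, exponential loss at depth three}
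\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n$ labelled points and a ReLU network of unit norm whose margin falls short of the best possible by $\Delta$. How far can it be from a max-margin network? For linear classifiers, Dohmatob (2020) bounded this distance, the bias, by $O(\sqrt\Delta)$ through a Kurdyka-\L{}ojasiewicz (KL) inequality. We determine what remains of this principle for networks, with no non-degeneracy assumption on the data. For two-layer networks, the margin satisfies a KL inequality with exponent $1/4$ at every positive level, on every dataset, with constants independent of the width. The bias is $O(\Delta^{1/4})$ in parameter space and $O(\Delta^{1/2})$ in function space, and both exponents are optimal. As a consequence we obtain the exact worst-case rates of gradient flow on these networks: once the loss is small, the margin converges as $(\log\log t)^{-2}$ and the direction as $(\log\log t)^{-1/2}$. One more layer destroys the principle. For every depth $L\ge3$ and every $K$ we construct $7K+2$ points on which a margin deficit of order $\varepsilon^{2^K}$ is compatible with predictions at distance of order $\varepsilon$ from those of every global maximizer, however wide the network is. The same happens for two-layer networks with three classes.
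\end{abstract}

\section{Introduction}

We are given a sample $(x_1,y_1),\dots,(x_n,y_n)\in\R^m\times\{\pm1\}$. Vectors carry the euclidean norm and matrices the Frobenius norm, both written $\|\cdot\|$. A ReLU network of depth $L\ge2$ has parameters $\theta=(W_1,\dots,W_L)$, where $W_L$ is a row vector, and computes
\[
f_\theta(x)=W_L\big(W_{L-1}\cdots(W_1x)_+\cdots\big)_+ .
\]
Offsets in the first layer can be included by appending a constant coordinate to the inputs. Since $f_\theta$ is homogeneous in $\theta$, margins are compared on the unit sphere $\Sph$ of the parameter space. Put
\begin{equation}
q_i(\theta):=y_if_\theta(x_i),\qquad
\gamma(\theta):=\min_{i\in[n]}q_i(\theta),\qquad
\gopt:=\max_{\theta\in\Sph}\gamma(\theta).
\end{equation}
We assume that the architecture separates the data, that is, $\gopt>0$. The set $\Topt\subseteq\Sph$ of maximizers is in general not a single point. To each $\theta\in\Sph$ we attach its \emph{margin deficit} $\Delta(\theta):=\gopt-\gamma(\theta)$ and two notions of \emph{bias},
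\begin{equation}
\dpar(\theta):=\min_{\theta^*\in\Topt}\|\theta-\theta^*\|,\qquad
\dfun(\theta):=\min_{\theta^*\in\Topt}\ \sup_{\|x\|\le1}|f_\theta(x)-f_{\theta^*}(x)| .
\end{equation}
Lipschitz continuity gives $\Delta/\max_i\|x_i\|\le\dfun\le\sqrt L\,\dpar$. We are interested in inequalities in the opposite direction.

For linear classifiers, \citet{dohmatob} proved that the bias is at most $2\sqrt{\Delta/\gopt}$. This bound does not refer to any algorithm, so it turns every rate for the margin into a rate for the bias. For a fixed network architecture and a fixed dataset, the \L{}ojasiewicz inequality for semialgebraic functions gives $\dpar\le C\Delta^\alpha$ for some $\alpha>0$. This does not say what $\alpha$ is, nor whether one value works for all datasets. We answer both questions.

\subsection{Summary of main contributions}

\begin{itemize}
\item \textbf{Two layers.} On every dataset, the margin satisfies a nonsmooth KL inequality with exponent $1/4$ (Theorem~\ref{thm:kl}). This holds at every positive level, so it covers saddle points and local maxima as well as global maxima. Moreover, with a constant which depends on the data but not on the width,
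\[
\dpar\le C\Delta^{1/4}\qquad\text{and}\qquad\dfun\le C\Delta^{1/2}
\]
(Theorem~\ref{thm:bias}). Two points in the plane show that all these exponents are optimal.

\item \textbf{The rate of gradient flow.} On two-layer networks with the exponential or logistic loss, once the loss is small, the normalized margin converges as $(\log\log t)^{-2}$ and the direction as $(\log\log t)^{-1/2}$, on every dataset. There is a dataset on which both rates are attained from an open set of initializations (Theorem~\ref{thm:flow}).

\item \textbf{Three layers, or three classes.} At every depth $L\ge3$ the best exponent can be as small as $2^{-(n-2)/7}$, even for $\dfun$ (Theorem~\ref{thm:deep}). The statement concerns the global maximizers of fully connected networks of arbitrarily large width. It also holds for two-layer networks with three outputs.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
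\toprule
Model & exponent for $\dpar$ & exponent for $\dfun$\\
\midrule
linear \citep{dohmatob} & $1/2$ & $1/2$\\
two layers, binary & $1/4$ & $1/2$\\
two layers, three classes & $\le2^{-\Omega(n)}$ & $\le2^{-\Omega(n)}$\\
$L\ge3$ layers, binary & $\le2^{-\Omega(n)}$ & $\le2^{-\Omega(n)}$\\
\bottomrule
\end{tabular}
\caption{The best $\alpha$ in ``bias $\le C\Delta^\alpha$'', in the worst case over datasets.}
\end{table}

\subsection{Related works}

For linear classifiers, gradient descent approaches the max-margin direction at rate $1/\log t$, up to a factor $\log\log t$ \citep{soudry}. For homogeneous networks, \citet{lyuli} showed that the limit directions of gradient flow are KKT points of the margin problem. \citet{jitelgarsky} showed that the direction converges. Their proof uses a KL inequality whose desingularizing function is not explicit, and it gives no rate. The infinite-width limit is studied by \citet{chizatbach}. Quantitative results for ReLU networks are available in special settings, see for instance \citet{kou} and \citet{smorodinsky}.

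Explicit KL exponents are known for several smooth factorized problems \citep{joszouyang,elhishi}. The result closest to Theorem~\ref{thm:kl} is due to \citet{ouyang}. They treat the Hadamard parametrization of $\ell_1$-regularized smooth losses at second-order stationary points, and find the same exponent as ours when strict complementarity fails. Theorem~\ref{thm:kl} handles the nonsmooth margin, the kinks of the ReLU, vector-valued neurons and all critical points, uniformly in the width.

Several ideas in our proofs are borrowed. Grouping neurons by activation pattern turns two-layer training into a group lasso \citep{pilanci}. The use of Hoffman's lemma for the group lasso, on which Theorem~\ref{thm:bias} rests, follows \citet{tseng} and \citet{zhouso}. The passage from a KL inequality to a rate is classical \citep{attouchbolte}. Exponentially small exponents produced by repeated squaring are familiar in conic optimization \citep{sturm}. The work in Theorem~\ref{thm:deep} lies in forcing such a chain on the global solutions of a nonconvex deep problem. We are not aware of an earlier lower bound of this kind for networks.

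\section{Main results}

\subsection{Preliminaries on nonsmooth error bounds}

The \emph{strong slope} \citep{degiorgi} of $-\gamma$ on the sphere is
\[
|\nabla\gamma|(\theta):=\limsup_{\Sph\ni\theta'\to\theta}\frac{(\gamma(\theta')-\gamma(\theta))_+}{\|\theta'-\theta\|}.
\]

\begin{df}
The margin satisfies a KL inequality with exponent $\alpha\in(0,1]$ at the level $\bar\gamma$ if there are $c,\nu>0$ such that
$|\nabla\gamma|(\theta)\ge c\,(\bar\gamma-\gamma(\theta))^{1-\alpha}$ for all $\theta\in\Sph$ with $\bar\gamma-\nu<\gamma(\theta)<\bar\gamma$.
\end{df}

This is the convention of \citet{dohmatob}, in which a larger exponent is better. Many authors call $1-\alpha$ the exponent. We use two standard error bounds.

\begin{prop}[\citealp{aze}]\label{prop:aze}
A KL inequality with constants $\alpha,c,\nu$ at the level $\gopt$ implies that $\dpar(\theta)\le\Delta(\theta)^\alpha/(c\alpha)$ whenever $\Delta(\theta)<\nu$.
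\end{prop}

\begin{prop}[\citealp{hoffman}]\label{prop:hoffman}
If the polyhedron $\mathcal P=\{p: Ap\le b\}$ is nonempty, there is a constant $C$ such that $\dist(p,\mathcal P)\le C\|(Ap-b)_+\|$ for all $p$.
\end{prop}

We write $\partial$ for the Clarke subdifferential \citep{clarke}. Let $\ell$ be the exponential loss $\exp(-q)$ or the logistic loss $\log(1+\exp(-q))$, and let $\Loss(\theta):=\sum_i\ell(q_i(\theta))$. A \emph{gradient flow} is a locally absolutely continuous curve with $\dot\theta\in-\partial\Loss(\theta)$ almost everywhere. It satisfies $\frac d{dt}\Loss=-\|\dot\theta\|^2$ almost everywhere \citep{davis}. We put $\rho:=\|\theta\|$ and $\hat\theta:=\theta/\rho$.

\begin{prop}[\citealp{lyuli}]\label{prop:lyuli}
If $\Loss(\theta(0))<\ell(0)$, then $\rho(t)=\Theta((\log t)^{1/L})$ and $\gamma(\hat\theta(t))$ converges to a positive limit.
\end{prop}

\subsection{Statement of main results}

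A two-layer network of width $h$ consists of neurons $\theta_j=(a_j,w_j)\in\R\times\R^m$, and $f_\theta(x)=\sum_{j=1}^ha_j\ip{w_j}x_+$.

\begin{thm}[KL inequality for the margin of two-layer networks]\label{thm:kl}
Let $L=2$. For every dataset and every $\bar\gamma>0$ there are $c,\nu>0$ such that, for every width and every $\theta\in\Sph$ with $|\gamma(\theta)-\bar\gamma|<\nu$,
\[
|\nabla\gamma|(\theta)\ge c\,|\gamma(\theta)-\bar\gamma|^{3/4}.
\]
\end{thm}

\begin{thm}[Bias bounds at depth two]\label{thm:bias}
Let $L=2$. For every dataset there is a constant $C$ such that, for every width with $\gopt>0$ and every $\theta\in\Sph$,
\[
\dpar(\theta)\le C\,\Delta(\theta)^{1/4},\qquad \dfun(\theta)\le C\,\Delta(\theta)^{1/2}.
\]
\end{thm}

Thus any algorithm whose margin deficit is $O(t^{-\beta})$ has predictions within $O(t^{-\beta/2})$ of those of a max-margin network. This is the same exchange rate as for linear classifiers. The next example, together with Proposition~\ref{prop:aze}, shows that no exponent in Theorems~\ref{thm:kl} and~\ref{thm:bias} can be improved.

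\begin{ex}\label{ex}
Let $x_1=(1,\frac43)$, $x_2=(1,-2)$, $y_1=y_2=1$ and $h\ge2$. Put $v=(\frac35,\frac45)$ and $\be_1=(1,0)$, so that $\frac35x_1=v$ and $\frac25x_2=\be_1-v$. Then
\[
\gamma(\theta)\le\tfrac35q_1+\tfrac25q_2=\sum_ja_j\max\{0,\ip{w_j}v,\ip{w_j}{\be_1-v},\ip{w_j}{\be_1}\}\le\sum_j|a_j|\|w_j\|\le\tfrac12 ,
\]
and the single neuron $(1,\be_1)/\sqrt2$ attains $\frac12$. Since $\|\be_1-v\|<1$, equality forces every nonzero $w_j$ to point along $\be_1$ or $v$. Neurons along $v$ contribute nothing to $q_2$, so there are none. Hence in every max-margin network all $w_j$ point along $\be_1$, and the network vanishes at $x_0=(-1,1)/\sqrt2$.

Now take two neurons with $a_j=\|w_j\|$, $a_1w_1=(1-\varepsilon,-\varepsilon/2)$ and $a_2w_2=\varepsilon v$. They give $q_1=q_2=1$ and $\|\theta\|^2=2+O(\varepsilon^2)$. After normalization $\Delta=O(\varepsilon^2)$. The value at $x_0$ shows that $\dfun\ge c\varepsilon$, and the second coordinate of $w_2$ shows that $\dpar\ge c\sqrt\varepsilon$.
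\end{ex}

Gradient flow need not reach the global maximum of the margin. Theorem~\ref{thm:kl} applies at whichever level it does reach.

\begin{thm}[Exact worst-case rates of gradient flow]\label{thm:flow}
Let $L=2$. On every dataset and at every width, a gradient flow with $\Loss(\theta(0))<\ell(0)$ has a limit direction $\bar\theta$, and
\[
|\gamma(\hat\theta(t))-\gamma(\bar\theta)|=O\big((\log\log t)^{-2}\big),\qquad
\|\hat\theta(t)-\bar\theta\|=O\big((\log\log t)^{-1/2}\big).
\]
If $\bar\theta\in\Topt$, then also $\dfun(\hat\theta(t))=O((\log\log t)^{-1})$. In Example~\ref{ex} with $h=2$, there is a nonempty open set of initializations for which $\bar\theta\in\Topt$ and all three bounds hold with $\Theta$ in place of $O$.
\end{thm}

Our last result shows that no exponent independent of the data survives the addition of a layer or of a class. For networks with values in $\R^3$, the margin of a sample $(x,y)$ with $y\in\{1,2,3\}$ is $\min_{y'\ne y}(f_\theta(x)_y-f_\theta(x)_{y'})$, and $\dfun$ uses the euclidean norm of the outputs.

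\begin{thm}[Exponential loss]\label{thm:deep}
Let $K\ge1$, and consider either binary networks of a given depth $L\ge3$, or two-layer networks with three outputs. There are a dataset with $n=7K+2$ and $m=3K+2$, and constants $c,C>0$, with the following property. For all architectures whose first hidden layer has width at least $3K+2$ and whose other hidden layers have width at least $2$, we have $\gopt>0$, and for all small $\varepsilon>0$ there is $\theta_\varepsilon\in\Sph$ with
\[
\Delta(\theta_\varepsilon)\le C\varepsilon^{2^K}\qquad\text{and}\qquad\dfun(\theta_\varepsilon)\ge c\,\varepsilon .
\]
In particular, neither a bias bound nor a KL inequality at the level $\gopt$ holds with an exponent larger than $2^{-K}$.
\end{thm}

\begin{rmk}
This degeneracy also slows down gradient flow. For the exponential loss, \citet[Lemma 5.1]{lyuli} show that $\varphi=-\rho^{-L}\log\Loss$ satisfies $d\log\varphi/d\log\rho\ge L\|d\hat\theta/d\log\rho\|^2$. Since $\varphi\le\gopt$, the Cauchy-Schwarz inequality gives
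\[
\|\hat\theta(t)-\hat\theta(0)\|^2\le\frac1L\,\log\frac{\gopt}{\varphi(0)}\,\log\frac{\rho(t)}{\rho(0)} .
\]
So at depth $L\ge3$, a flow started at a large multiple of $\theta_\varepsilon$ cannot halve its bias before its norm has grown by a factor $\exp(c\,\varepsilon^{2-2^K})$.
\end{rmk}

\section{Proof of main results}

{\bfseries Notations.} The letters $c,C$ denote positive constants which may change from line to line. Until Section~\ref{sec:deep} the network has two layers. A \emph{multiplier} at $\theta\in\Sph$ consists of a probability vector $\lambda\in\R^n$ and gates $g_{ij}\in[0,1]$, with $g_{ij}=1$ if $\ip{w_j}{x_i}>0$ and $g_{ij}=0$ if $\ip{w_j}{x_i}<0$. It defines a vector $G$ in parameter space, with blocks
\[
G_j:=(\ip{w_j}{\zeta_j},\,a_j\zeta_j),\qquad\zeta_j:=\sum_i\lambda_iy_ig_{ij}x_i ,
\]
and three numbers
\begin{equation}\label{eq:residuals}
\mu:=\sum_i\lambda_iq_i(\theta),\qquad r:=\|G-2\mu\theta\|,\qquad e:=\mu-\gamma(\theta)\ge0 .
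\end{equation}
We have $\ip G\theta=2\mu$. Thus $r$ is the norm of the tangential part of $G$, while $e$ measures the failure of complementary slackness. The following elementary fact is proved in the appendix.

\begin{lm}\label{lm:ray}
If $\|z\|=1$, then every $(a,w)\in\R\times\R^m$ satisfies
\[
2a\ip zw=\|(a,w)\|^2-\|w-az\|^2,\qquad
\big\|aw-\tfrac12\|(a,w)\|^2z\big\|\le2\|(a,w)\|\,\|w-az\| .
\]
\end{lm}

\subsection{Proof of Theorem~\ref{thm:kl}}

We prove a stronger inequality which allows $e>0$. This form is needed for gradient flow.

\begin{prop}\label{prop:pd}
For every dataset and every $\bar\gamma>0$ there are $C>0$ and $\nu\in(0,\bar\gamma/2)$ such that
\[
|\gamma(\theta)-\bar\gamma|\le C\,(r^{4/3}+e)
\]
for every width, every $\theta\in\Sph$ with $|\gamma(\theta)-\bar\gamma|<\nu$, and every multiplier at $\theta$.
\end{prop}

\begin{proof}
Suppose not. Then there is a sequence of networks, possibly of different widths, and of multipliers, along which $\Gamma:=\bar\gamma-\gamma(\theta)$ is nonzero and
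\begin{equation}\label{eq:contra}
\Gamma\to0,\qquad r^{4/3}+e=o(|\Gamma|).
\end{equation}
In particular $r\to0$ and $\mu\to\bar\gamma$. We omit the index of the sequence. All implied constants are uniform along it.

\emph{Step 1: grouping the neurons.} The type of neuron $j$ is the vector $\tau\in\{-,0,+\}^n$ of the signs of $\ip{w_j}{x_i}$. We then write $j\in\tau$. There are at most $3^n$ types. Let $P_\tau$ be the orthogonal projector onto $\{w:\ip w{x_i}=0\text{ whenever }\tau_i=0\}$. Let $B_\tau$ be the matrix whose $i$th row is $y_i(P_\tau x_i)^\top$ if $\tau_i=+$, and zero otherwise. Put
\[
M_\tau:=\sum_{j\in\tau}\|\theta_j\|^2,\qquad u_\tau:=\sum_{j\in\tau}a_jw_j,\qquad z_\tau:=\frac{B_\tau^\top\lambda}{2\mu},\qquad\kappa_\tau:=\|z_\tau\|-1 .
\]
Then $\sum_\tau M_\tau=1$, $\|u_\tau\|\le M_\tau$, the $z_\tau$ are bounded, and the vector of margins is $q=\sum_\tau B_\tau u_\tau$.

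Let $S(z)$ be the symmetric map $(a,w)\mapsto(\ip wz,az)$. Its top eigenvalue is $\|z\|$, and its other eigenvalues are $0$ or $-\|z\|$. For $j\in\tau$ we have $P_\tau w_j=w_j$ and $P_\tau\zeta_j=2\mu z_\tau$. Hence $R_j:=S(z_\tau)\theta_j-\theta_j$ is an orthogonal projection of $G_j/(2\mu)-\theta_j$, and
\[
\sum_j\|R_j\|^2=O(r^2),\qquad\sum_j\ip{\theta_j}{R_j}=0 .
\]
Split $\theta_j=\theta_j^\parallel+\theta_j^\perp$ along a top eigenvector of $S(z_\tau)$. Then $\|R_j\|^2\ge\kappa_\tau^2\|\theta_j^\parallel\|^2+\|\theta_j^\perp\|^2$ and $\ip{\theta_j}{R_j}=\kappa_\tau\|\theta_j\|^2+O(\|\theta_j^\perp\|^2)$. Summing over $j$ gives
\begin{equation}\label{eq:kappa}
\sum_\tau M_\tau\kappa_\tau^2=O(r^2),\qquad\sum_\tau M_\tau\kappa_\tau=O(r^2).
\end{equation}

\emph{Step 2: testing with the limit multiplier.} Pass to a subsequence along which $\lambda\to\bar\lambda$ and the set of \emph{heavy} types
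\[
I:=\{\tau:M_\tau>r^{2/3}\}
\]
is constant. Then $z_\tau\to\bar z_\tau:=B_\tau^\top\bar\lambda/(2\bar\gamma)$. Let $J:=\{\tau:\|\bar z_\tau\|=1\}$. By \eqref{eq:kappa}, $\kappa_\tau=O(r^{2/3})$ for $\tau\in I$, so $I\subseteq J$. Also $M_\tau=O(r^2)$ for $\tau\notin J$. With $Q:=\sum_{\tau\in J}\sum_{j\in\tau}\|w_j-a_j\bar z_\tau\|^2$, Lemma~\ref{lm:ray} gives
\[
\gamma(\theta)\le\ip{\bar\lambda}q=2\bar\gamma\sum_\tau\ip{\bar z_\tau}{u_\tau}\le\bar\gamma(1-Q)+O(r^2).
\]
Since $r^2=o(|\Gamma|)$, we conclude that eventually $\Gamma>0$ and $Q=O(\Gamma)$.

\emph{Step 3: a comparison point using only heavy types.} By Lemma~\ref{lm:ray} and Cauchy-Schwarz, $u_\tau=\frac12M_\tau\bar z_\tau+O(\sqrt\Gamma)$ for $\tau\in I$. The other types have total mass $O(r^{2/3})=O(\sqrt\Gamma)$. So $(M_\tau)_{\tau\in I}$ satisfies, up to $O(\sqrt\Gamma)$, the constraints of the fixed polyhedron
\[
\mathcal P:=\Big\{p\in\R^I:\ p\ge0,\ \ \sum_{\tau\in I}p_\tau=1,\ \ \tfrac12\sum_{\tau\in I}p_\tau B_\tau\bar z_\tau\ge\bar\gamma\mathbf 1\Big\}.
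\]
Any limit point of $(M_\tau)_{\tau\in I}$ lies in $\mathcal P$, so $\mathcal P\ne\emptyset$. Proposition~\ref{prop:hoffman} provides $p\in\mathcal P$ with $p_\tau-M_\tau=O(\sqrt\Gamma)$ for all $\tau\in I$.

\emph{Step 4: testing with the current multiplier.} Averaging the last constraint of $\mathcal P$ with the weights $\lambda$ yields
\[
\bar\gamma\le\mu\sum_{\tau\in I}p_\tau\ip{z_\tau}{\bar z_\tau}\le\mu\Big(1+\sum_{\tau\in I}p_\tau\kappa_\tau\Big).
\]
By \eqref{eq:kappa}, with Cauchy-Schwarz for the last sum,
\[
\sum_{\tau\in I}p_\tau\kappa_\tau=\sum_{\tau\in I}(p_\tau-M_\tau)\kappa_\tau+\sum_\tau M_\tau\kappa_\tau-\sum_{\tau\notin I}M_\tau\kappa_\tau
=O(\sqrt\Gamma\,r^{2/3})+O(r^2)+O(r^{1/3}\cdot r).
\]
Therefore $\Gamma=e+\bar\gamma-\mu\le e+O(\sqrt\Gamma\,r^{2/3}+r^{4/3})$. By \eqref{eq:contra} the right side is $o(\Gamma)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
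By the calculus rules of \citet{clarke}, every element of $\partial\gamma(\theta)$ is the vector $G$ of a multiplier with $e=0$. Let $v$ be the element of least norm of the compact convex set $\partial\gamma(\theta)-2\gamma(\theta)\theta$. It is orthogonal to $\theta$, and $\ip Gv\ge\|v\|^2$ for all $G\in\partial\gamma(\theta)$. Hence $\gamma(\theta+tv)\ge\gamma(\theta)+t\|v\|^2-o(t)$ as $t\downarrow0$. The point $\theta+tv$ is within $O(t^2)$ of $\Sph$ and $\gamma$ is locally Lipschitz, so $|\nabla\gamma|(\theta)\ge\|v\|$. Now apply Proposition~\ref{prop:pd} with $r=\|v\|$ and $e=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}

Here we use closed cells. A \emph{cell} $\tau$ consists of a sign $\sigma_\tau$ and a vector $(\tau_i)\in\{\pm1\}^n$. Let $\mathcal C_\tau:=\{w:\tau_i\ip w{x_i}\ge0\ \forall i\}$. Let $B_\tau$ now have $i$th row $\sigma_\tau y_ix_i^\top$ if $\tau_i=1$, and zero otherwise. For a set $T$ of cells define
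\[
\psi(u):=\min_i\Big(\sum_{\tau\in T}B_\tau u_\tau\Big)_i,\qquad
\gamma_T:=\max\Big\{\psi(u):u_\tau\in\mathcal C_\tau,\ \sum_{\tau\in T}\|u_\tau\|\le\tfrac12\Big\}.
\]
There are finitely many sets $T$, and they do not depend on the width. So constants which depend only on $T$ are admissible.

Given $\theta\in\Sph$, assign each neuron to a cell with $\sigma_\tau a_j\ge0$ and $w_j\in\mathcal C_\tau$. Let $T$ be the set of cells used. The point $u_\tau:=\sum_{j\in\tau}|a_j|w_j$ is feasible and $\psi(u)=\gamma(\theta)$. Conversely, any feasible point is realized by a network of norm at most $1$, using one neuron with $|a|=\|w\|$ per cell. Hence $\gamma(\theta)\le\gamma_T\le\gopt$. Applied to a maximizer, this shows that $\gopt$ is one of the finitely many numbers $\gamma_{T'}$. If $\gamma_T<\gopt$ or $\gamma(\theta)\le0$, then $\Delta=\Delta(\theta)$ is at least a positive constant depending only on the data. The theorem is then trivial, because both biases are at most $2$. So assume that $\gamma_T=\gopt$ and $\gamma(\theta)>0$.

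Separate the polyhedron $\{u\in\prod_\tau\mathcal C_\tau:\psi(u)\ge\gamma_T\}$ from the open ball $\{\sum_\tau\|u_\tau\|<\frac12\}$. This gives vectors $z_\tau$ with $\|z_\tau\|\le1$, depending only on $T$, such that $\sum_\tau\ip{z_\tau}{u_\tau}\ge\frac12$ on the polyhedron. By homogeneity,
\[
\gamma(\theta)\le\gopt\sum_{\tau\in T}\sum_{j\in\tau}2|a_j|\ip{z_\tau}{w_j}.
\]
Let $J:=\{\tau\in T:\|z_\tau\|=1\}$ and $M_\tau:=\sum_{j\in\tau}\|\theta_j\|^2$. Use Lemma~\ref{lm:ray} on $J$, and $2|a_j|\ip{z_\tau}{w_j}\le\|z_\tau\|\|\theta_j\|^2$ off $J$. We get
\begin{equation}\label{eq:growth}
\sum_{\tau\in J}\sum_{j\in\tau}\big\|w_j-|a_j|z_\tau\big\|^2+\sum_{\tau\notin J}M_\tau=O(\Delta).
\end{equation}
By Lemma~\ref{lm:ray} again, $u_\tau=\frac12M_\tau z_\tau+O(\sqrt\Delta)$ on $J$. So $(M_\tau)_{\tau\in J}$ satisfies, up to $O(\sqrt\Delta)$, the constraints of the polyhedron
\[
\mathcal P_T:=\Big\{p\in\R^J:\ p\ge0,\ \ \sum_\tau p_\tau=1,\ \ p_\tau z_\tau\in\mathcal C_\tau,\ \ \tfrac12\sum_\tau p_\tau B_\tau z_\tau\ge\gamma_T\mathbf 1\Big\}.
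\]
The same argument, applied to a network which realizes $\gamma_T$, shows that $\mathcal P_T\ne\emptyset$. By Proposition~\ref{prop:hoffman} there is $p\in\mathcal P_T$ with $\sum_{\tau\in J}|p_\tau-M_\tau|=O(\sqrt\Delta)$.

Split $p_\tau$ into shares $p_j$, $j\in\tau$, proportional to $\|\theta_j\|^2$ (equal shares if $M_\tau=0$). For $j\in\tau\in J$ put
\[
\theta'_j:=\|\theta_j\|\,(\sigma_\tau,z_\tau)/\sqrt2,\qquad\theta^*_j:=\sqrt{p_j}\,(\sigma_\tau,z_\tau)/\sqrt2 ,
\]
and put $\theta'_j=\theta_j^*=0$ for the other neurons. Then $\theta^*\in\Topt$, because $p\in\mathcal P_T$. The vector $\theta'_j$ has the same norm as $\theta_j$ and lies on the same ray as $|a_j|(\sigma_\tau,z_\tau)$, so $\|\theta_j-\theta'_j\|\le2\|w_j-|a_j|z_\tau\|$. By \eqref{eq:growth}, $\|\theta-\theta'\|=O(\sqrt\Delta)$. Consequently $|f_\theta-f_{\theta'}|=O(\sqrt\Delta)$ on the unit ball. Finally,
\[
\|\theta'-\theta^*\|^2=\sum_{\tau\in J}\big(\sqrt{M_\tau}-\sqrt{p_\tau}\big)^2\le\sum_{\tau\in J}|M_\tau-p_\tau|,\qquad
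\sup_{\|x\|\le1}|f_{\theta'}(x)-f_{\theta^*}(x)|\le\sum_{\tau\in J}|M_\tau-p_\tau| .
\]
Both bounds follow.\qed

\subsection{Proof of Theorem~\ref{thm:flow}}

\emph{Upper bounds.} Let $\bar\gamma>0$ be the limit in Proposition~\ref{prop:lyuli}. We consider times at which $\rho\ge1$ and $|\gamma(\hat\theta)-\bar\gamma|<\nu$, with $\nu$ as in Proposition~\ref{prop:pd}. At almost every such time,
\[
\dot\theta=\beta\Loss\rho\,G,\qquad\beta:=\sum_i|\ell'(q_i(\theta))|\big/\Loss ,
\]
where $G$ comes from a multiplier at $\hat\theta$ with $\lambda_i\propto|\ell'(q_i(\theta))|$. Let $\mu,r,e$ be as in \eqref{eq:residuals}, and let $\varphi:=-\rho^{-2}\log\Loss$. For $q\ge0$, both $\ell(q)\exp(q)$ and $|\ell'(q)|\exp(q)$ lie in $[\frac12,1]$ and equal $1+O(\exp(-q))$. In particular $\beta\in[\frac12,2]$ and $\lambda_i\le2\exp(-\rho^2(q_i(\hat\theta)-\gamma(\hat\theta)))$. It follows that
\begin{equation}\label{eq:soft}
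\beta=1+O(\rho^{-2}),\qquad\varphi=\gamma(\hat\theta)+O(\rho^{-2}),\qquad e=O(\rho^{-2}),
\end{equation}
with constants depending only on the data and $\bar\gamma$.

The variable $s:=\log\rho$ satisfies $\dot s=2\beta\Loss\mu>0$. We use it as time and denote $d/ds$ by a prime. From $\frac d{dt}\Loss=-\|\dot\theta\|^2$ and $\|G\|^2=4\mu^2+r^2$ we obtain
\[
\|\hat\theta'\|=\frac r{2\mu},\qquad
\varphi'=\beta\Big(2\mu+\frac{r^2}{2\mu}\Big)-2\varphi=\frac{\beta r^2}{2\mu}+O(\rho^{-2}).
\]
For a large constant $\Lambda$, the function $E:=\bar\gamma-\varphi+\Lambda\rho^{-2}$ therefore satisfies $-E'\ge cr^2+\rho^{-2}$. It tends to $0$, so it is positive. By Proposition~\ref{prop:pd} and \eqref{eq:soft}, $E\le C(r^{4/3}+\rho^{-2})$. Hence
\begin{equation}\label{eq:ode}
E^{3/2}\le-CE',\qquad r\le C\sqrt{-E'}\le-C\,E'E^{-3/4}.
\end{equation}
The first inequality gives $E=O(s^{-2})$. The second shows that $\int_s^\infty r$, and with it the remaining length of the curve $\hat\theta$, is at most $CE(s)^{1/4}=O(s^{-1/2})$. Since $s=\frac12\log\log t+O(1)$, the first two rates follow. The third follows from Theorem~\ref{thm:bias}.

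\emph{Lower bounds.} Take the data of Example~\ref{ex}. Let $\theta^*$ be the maximizer with $\theta_1^*=(1,\be_1)/\sqrt2$ and $\theta_2^*=0$. Let $\mathcal N$ be an open circular cone around $\omega:=(1,v)/\sqrt2$. We take it so narrow that for $(a,w)\in\mathcal N$ the numbers $a$, $\ip w{x_1}$, $-\ip w{x_2}$, $\ip w{x_0}$ and the second coordinate of $w$ are all at least $c\|(a,w)\|$. Initialize with $\rho$ large, $\hat\theta$ close to $\theta^*$ and $\theta_2\in\mathcal N$. These conditions define a nonempty open set.

Define $E$ with $\bar\gamma=\gopt$, and take $\Lambda$ so large that $E>\Delta(\hat\theta)$. Initially $E$ is small, and it decreases as long as $\Delta(\hat\theta)<\nu$. So \eqref{eq:ode} holds for all time. Thus $\hat\theta$ stays close to $\theta^*$ and converges to a point of $\Topt$.

While $\theta_2\in\mathcal N$, the second neuron is active only on $x_1=\frac53v$, and
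\[
\theta_2'=(1+\kappa)S(v)\theta_2,\qquad1+\kappa:=\frac53\cdot\frac{\lambda_1}{2\mu}>0 .
\]
The component of $\theta_2$ along $\omega$ grows and the orthogonal component does not, so $\theta_2$ never leaves $\mathcal N$. The quantity $M:=\ip{\hat\theta_2}\omega^2$ is comparable to $\|\hat\theta_2\|^2$, and $(\log M)'=2\kappa$. We claim that
\begin{equation}\label{eq:kappabound}
|\kappa|\le C(M+r+\rho^{-2}).
\end{equation}
As $\kappa$ is bounded, we may assume that $r$ is small. Write $\hat\theta_1=(a,w)$ and $z:=(\lambda_1x_1+\lambda_2x_2)/(2\mu)$. By the definition of $r$, we have $w=az+O(r)$ and $a=\ip wz+O(r)$. So $\|z\|=1+O(r)$ and $z$ is close to $\be_1$. It follows that $\lambda/(2\mu)$ is close to $(\frac35,\frac25)$. Both $\lambda_i$ are then bounded below, and $|q_1(\hat\theta)-q_2(\hat\theta)|=O(e)=O(\rho^{-2})$. On the other hand, $q_1(\hat\theta)-q_2(\hat\theta)=a\ip w{(0,\frac{10}3)}+O(M)$. So the second coordinate of $z$ is $O(M+r+\rho^{-2})$. The same bound then holds for $z-\be_1$ and for $\lambda_1/(2\mu)-\frac35$. This proves \eqref{eq:kappabound}.

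The function $\chi:=2C(r+\rho^{-2})$ is integrable in $s$. So $\widetilde M:=M\exp(\int_{s(0)}^s\chi)$ is comparable to $M$, and $(\log\widetilde M)'\ge-2C\widetilde M$. Hence $(1/\widetilde M)'\le2C$, which gives $M\ge c/s$. As in Example~\ref{ex},
\[
\dfun(\hat\theta)\ge f_{\hat\theta}(x_0)\ge c/s,\qquad\|\hat\theta-\bar\theta\|\ge\dpar(\hat\theta)\ge c/\sqrt s .
\]
Theorem~\ref{thm:bias} then gives $\Delta(\hat\theta)\ge c/s^2$.\qed

\subsection{Proof of Theorem~\ref{thm:deep}}\label{sec:deep}

We first treat binary networks of depth $L\ge3$. Let $\cost(\theta):=\prod_l\|W_l\|$. Say that a network, of any norm, \emph{fits} a sample $(x,y)$ if $yf_\theta(x)\ge1$. Rescaling the layers turns $\theta$ into a unit vector which computes $L^{-L/2}f_\theta/\cost(\theta)$, and unit vectors have cost at most $L^{-L/2}$. So the max-margin functions are exactly the functions $\gopt f_\theta$, where $\theta$ fits the data at least cost.

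The proof has three parts. We solve the problem for two points. We then combine copies of this problem so that the optimal networks are described by $K+1$ probability measures with prescribed moments. Finally, we link these measures by $K$ further points.

\paragraph{Two points.} Put
\[
A:=2^{L-1},\qquad\delta:=1/A,\qquad\xi_\pm:=(1,\pm\delta),\qquad\Pi:=5^{(L-1)/2}.
\]
The next lemma, proved in the appendix, says that on two positively correlated inputs a ReLU neuron acts as a linear neuron of no larger norm.

\begin{lm}\label{lm:lin}
Let $u_+,u_-$ be linearly independent with $\ip{u_+}{u_-}\ge0$. For a vector $w$, let $[w]$ be the vector in their span with $\ip{[w]}{u_\pm}=\ip w{u_\pm}_+$.
\begin{itemize}
\item[(a)] $\|[w]\|\le\|w\|$, with equality only if $[w]=w$.
\item[(b)] If $u_\pm=(1,\pm\delta)$ with $0<\delta<1$, then $\|[(t,u)]\|+\|[(-t,u')]\|\le\|(t,u,u')\|$ for all real $t,u,u'$. Equality holds only if one of the two terms on the left vanishes.
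\end{itemize}
\end{lm}

\begin{lm}\label{lm:two}
A network of depth $L\ge3$ on $\R^2$ with $\pm f_\theta(\xi_\pm)\ge\pi>0$ has cost at least $\pi\Pi$. In case of equality:
\begin{itemize}
\item[(a)] $f_\theta(\xi_\pm)=\pm\pi$, and all hidden pre-activations at $\xi_\pm$ are nonnegative;
\item[(b)] $W_1^\top W_1$ is a positive multiple of $\diag(1,4)$, and $W_2$ is a positive multiple of $UW_1^\top$ for a matrix $U$ with two orthonormal columns.
\end{itemize}
\end{lm}

\begin{proof}
Rescale so that $\pi=1$ and $\|W_L\|=1$. The two inputs of each layer have a nonnegative inner product. They are linearly independent, since the remaining layers are positively homogeneous and send them to numbers of opposite signs. For $l<L$, apply Lemma~\ref{lm:lin}(a) to the rows of $W_l$. This gives a matrix $V_l$ with $\|V_l\|\le\|W_l\|$ which acts on these two inputs as the ReLU layer does. Let $B:=V_{L-1}\cdots V_1$ and $h_\pm:=B\xi_\pm\ge0$.

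First, $\|B\be_2\|\ge W_LB\be_2=(f_\theta(\xi_+)-f_\theta(\xi_-))/(2\delta)\ge A$, where $\be_2=(0,1)$. Next, write $h_\pm=\pm\alpha_\pm W_L^\top+k_\pm$ with $\alpha_\pm\ge1$ and $W_Lk_\pm=0$. From $\ip{h_+}{h_-}\ge0$ we get $\ip{k_+}{k_-}\ge\alpha_+\alpha_-$. So the area spanned by $h_+$ and $h_-$ satisfies
\[
\|h_+\wedge h_-\|\ge\|\alpha_+k_-+\alpha_-k_+\|\ge2\sqrt{\alpha_+\alpha_-\ip{k_+}{k_-}}\ge2=A\,\|\xi_+\wedge\xi_-\| .
\]
Let $p_l\ge r_l$ be the two largest singular values of $V_l$. The two estimates give $\prod_l(p_l/2)\ge1$ and $\prod_l(p_lr_l/2)\ge1$. By the weighted AM-GM inequality,
\[
\|W_l\|^2\ge\|V_l\|^2\ge4(p_l/2)^2+r_l^2\ge5\,(p_l/2)^{6/5}(p_lr_l/2)^{2/5}.
\]
Multiplying over $l<L$ proves the bound.

Suppose that equality holds. Then $V_l=W_l$, this matrix has rank two, $p_l=2r_l$, and $W_LB\be_2=\|B\be_2\|=\prod_lp_l=A$. This gives (a). It also shows that $\be_2$ is a top right singular vector of $W_1$, and that $W_1\be_2$ is one of $W_2$. Hence $W_1=r_1(\alpha\be_1^\top+2\beta\be_2^\top)$ with $\alpha,\beta$ orthonormal. The rows of $W_2=V_2$ lie in the range of $W_1$, so $W_2=r_2(\alpha'\alpha^\top+2\beta'\beta^\top)$ with $\alpha',\beta'$ orthonormal. This is (b), with $U=(\alpha',\beta')$.
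\end{proof}

\paragraph{A dataset with many optimal networks.} The input space is $\R^2\times(\R^3)^K$, with factors numbered $0,\dots,K$. We define linear maps from $\R^2$ into it. The map $E_0$ is the inclusion of factor $0$. For $i\in[K]$, let
\[
E_i^+(t,u):=(t,u,0),\qquad E_i^-(t,u):=(-t,0,u)\qquad\text{in factor }i,
\]
and put
\[
F_i(t,u):=E_i^+(t/2,u)+E_0(t/2,0),\qquad F_0:=E_0-\sum_{i=1}^KF_i,\qquad
X_i:=F_i-\sum_{i'\in[K]\setminus\{i\}}F_{i'} .
\]
The \emph{pair} $(E,\pi_E)$ consists of the two samples $(E\xi_+/\pi_E,+1)$ and $(E\xi_-/\pi_E,-1)$. With $\pi:=1/(K+1)$, we use the $3K+1$ pairs
\begin{equation}\label{eq:pairs}
(E_0,1),\qquad(E_i^+,\pi),\qquad(E_i^-,1-\pi),\qquad(X_i,\pi)\qquad(i\in[K]).
\end{equation}
Let $\mathcal M$ be the set of probability measures on $[-A,A]$ with mean $0$ and second moment $4$.

\begin{prop}\label{prop:structure}
Every network which fits the pairs \eqref{eq:pairs} has cost at least $\Pi\sqrt{K+1}$. In case of equality there are $\nu_0,\dots,\nu_K\in\mathcal M$ with the following property. If
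\[
x=\sum_{i=0}^KF_i(t_i,u_i),\qquad(g_1,g_2):=\sum_{i=0}^K\int(1,s)\,(t_i+u_is)_+\,d\nu_i(s),
\]
then
\begin{equation}\label{eq:formula}
f_\theta(x)=\frac{\pi g_2}{4\delta}\qquad\text{provided that }|g_2|\le4\delta g_1 .
\end{equation}
Conversely, any $\nu_0,\dots,\nu_K\in\mathcal M$ with at most $3K+2$ atoms in total arise in this way from a network of cost $\Pi\sqrt{K+1}$ which fits the pairs.
\end{prop}

\begin{proof}
\emph{The bound.} Rescale the layers so that $\|W_l\|=1$ for $l\ge3$. Let $w_j$ be the rows of $W_1$, with components $w_j^{(i)}$ in the $K+1$ factors. Let $o_j$ be the columns of $W_2$. For a pair $(E,\pi_E)$ put $v_j^E:=[E^\top w_j]$, the bracket being taken with respect to $\xi_\pm$.

Consider the network on $\R^2$ with first-layer rows $v_j^E$ and the same upper layers. Its values at $\xi_\pm$ are $f_\theta(E\xi_\pm)$. Delete its neurons with $v_j^E=0$ or $o_j=0$, and rescale the others so that their incoming and outgoing weights have equal norms. The cost of this \emph{reduced network} is $\sum_j\|o_j\|\|v_j^E\|$, so Lemma~\ref{lm:two} gives
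\begin{equation}\label{eq:perpair}
\sum_j\|o_j\|\,\|v_j^E\|\ge\pi_E\Pi .
\end{equation}
Sum this over $E_0$ and all $E_i^\pm$, and use Lemma~\ref{lm:lin} and Cauchy-Schwarz:
\begin{equation}\label{eq:chain}
(K+1)\Pi\le\sum_j\|o_j\|\sum_{i=0}^K\|w_j^{(i)}\|\le\sqrt{K+1}\sum_j\|o_j\|\|w_j\|\le\sqrt{K+1}\,\cost(\theta).
\end{equation}

\emph{Equality: the form of a neuron.} If \eqref{eq:chain} is tight, then $\|o_j\|$ is proportional to $\|w_j\|$, and $\|w_j^{(i)}\|$ does not depend on $i$. Discard the zero neurons. Rescale $W_1$ and $W_2$ reciprocally so that $\|o_j\|=\|w_j^{(i)}\|$ for all $i,j$. Put $v_j:=v_j^{E_0}$. By the equality cases of Lemma~\ref{lm:lin}, we have $w_j^{(0)}=v_j$. Also, for each $i\in[K]$, exactly one $E\in\{E_i^+,E_i^-\}$ has $v_j^E\ne0$, and for this $E$ we have $w_j^{(i)}=Ev_j^E$. Put $\eta_{ji}:=1$ if it is $E_i^+$, and $\eta_{ji}:=0$ otherwise.

For $E\in\{E_0,E_i^\pm\}$, inequality \eqref{eq:perpair} is tight and the reduced network needs no rescaling. Put $c_0:=\Pi/5$. By Lemma~\ref{lm:two}(b) there are isometries $U_E$ such that
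\begin{equation}\label{eq:moments}
\sum_jv_j^E(v_j^E)^\top=\pi_Ec_0\diag(1,4),\qquad o_j=U_Ev_j^E\quad\text{whenever }v_j^E\ne0 .
\end{equation}
Write $U:=U_{E_0}$. All $o_j$ lie in the range of $U$, and the $v_j^E$ span $\R^2$. So $U_E=UO$ for an orthogonal $2\times2$ matrix $O$. The second-layer pre-activations at $E\xi_\pm$ are $\pi_Ec_0U_E(1,\pm4\delta)^\top$. By Lemma~\ref{lm:two}(a),
\begin{equation}\label{eq:top}
W_L\cdots W_3\,U_E=\frac{\be_2^\top}{4\delta c_0},\qquad U_E\be_1\ge0 .
\end{equation}
The same relations hold for $U$. The first forces $O=\diag(\pm1,1)$, and the second then forces $O$ to be the identity. Thus $v_j^E=v_j$ whenever $v_j^E\neq0$, that is,
\begin{equation}\label{eq:neuron}
w_j=E_0v_j+\sum_{i=1}^K\big(\eta_{ji}E_i^++(1-\eta_{ji})E_i^-\big)v_j,\qquad o_j=Uv_j .
\end{equation}
A direct computation now gives $F_i^\top w_j=\eta_{ji}v_j$ for $i\in[K]$.

\emph{Equality: disjoint blocks.} We have $X_i^\top w_j=(\eta_{ji}-\sum_{i'\ne i}\eta_{ji'})v_j$ and $\ip{v_j}{\xi_\pm}\ge0$. So $v_j^{X_i}=v_j$ if $i$ is the only index with $\eta_{ji}=1$, and $v_j^{X_i}=0$ otherwise. By \eqref{eq:perpair} for $X_i$, the neurons of the first kind satisfy $\sum\|v_j\|^2\ge\pi\Pi$. By \eqref{eq:moments} for $E_i^+$, the same sum over all neurons with $\eta_{ji}=1$ equals $\pi\Pi$. Hence no neuron has $\eta_{ji}=1$ for two indices $i$.

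The neurons therefore split into blocks $J_i:=\{j:\eta_{ji}=1\}$ for $i\in[K]$, and a remaining block $J_0$. For $0\le i\le K$, the vector $F_i^\top w_j$ equals $v_j$ on $J_i$ and vanishes elsewhere. Moreover $\sum_{j\in J_i}v_jv_j^\top=\pi c_0\diag(1,4)$, where the case $i=0$ follows by subtraction. Write $v_j=\sqrt{\pi c_0\omega_j}\,(1,s_j)$. The inequalities $\ip{v_j}{\xi_\pm}\ge0$ say that $|s_j|\le A$. So the measure $\nu_i$ which puts mass $\omega_j$ at $s_j$, for $j\in J_i$, belongs to $\mathcal M$.

At the point $x$, the second-layer pre-activation is $\pi c_0U(g_1,g_2)^\top$. If $|g_2|\le4\delta g_1$, it is a nonnegative combination of the pre-activations at $E_0\xi_+$ and $E_0\xi_-$. By Lemma~\ref{lm:two}(a), all ReLUs from the second layer on then act as the identity. So \eqref{eq:top} gives \eqref{eq:formula}.

\emph{Converse.} Let $U$ be the orthogonal matrix with columns $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$. For each atom $s$ of $\nu_i$, of mass $\omega$, take a neuron of the form \eqref{eq:neuron} with $v_j=\sqrt{\pi\omega}\,(1,s)$, and with $\eta_{ji'}=1$ exactly when $i'=i$. Let $W_l=U\diag(1,2)U^\top$ for $3\le l<L$, let $W_L=(U\be_2)^\top$, and pad with zeros. Then $\|W_1\|^2=5(K+1)$ and $\|W_l\|^2=5$ for $1<l<L$, so the cost is $\Pi\sqrt{K+1}$. For each pair in \eqref{eq:pairs} and $2\le l<L$, the pre-activation of layer $l$ at $E\xi_\pm$ is $\pi_EU(1,\pm2^l\delta)^\top\ge0$. So the output is $\pm\pi_E$. The measures attached to this network are the given ones.
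\end{proof}

\paragraph{A moment problem which squares errors.} Put $b:=4/A$. Since $L\ge3$, we have $b<A$. (At depth two we would have $b=A$, and $\mathcal M$ would be a single measure.) For $\nu\in\mathcal M$ define
\[
H(\nu):=\int s_+^2\,d\nu,\qquad D(\nu):=\int|s|\,(-b-s)_+\,d\nu,\qquad H^*:=\frac{A^2b}{A+b}.
\]
Both $H(\nu)$ and $D(\nu)$ lie in $[0,4]$.

\begin{lm}\label{lm:moment}
Every $\nu\in\mathcal M$ satisfies $H(\nu)\le H^*$. Equality holds exactly for the measure $\nu^*\in\mathcal M$ supported on $\{-b,A\}$, and $D(\nu^*)=0$. There are $c_1,C_1>0$ such that, for all small $\varepsilon>0$, some $\nu^{(\varepsilon)}\in\mathcal M$ with three atoms satisfies $H(\nu^{(\varepsilon)})\ge H^*-C_1\varepsilon^2$ and $D(\nu^{(\varepsilon)})\ge c_1\varepsilon$.
\end{lm}

\begin{proof}
On $[-A,A]$ we have $s_+\le A|s+b|/(A+b)$, with equality only at $-b$ and $A$. Also $\int(s+b)^2d\nu=4+b^2=b(A+b)$. This proves the claims about $H^*$ and $\nu^*$.

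Now put masses $\omega_-,\omega_+,\omega$ at $-b-\varepsilon$, $-b+\varepsilon$ and $A$. The moment conditions are equivalent to
\[
\omega=\frac{b(A+b)-\varepsilon^2}{(A+b)^2-\varepsilon^2},\qquad\omega_++\omega_-=1-\omega,\qquad\varepsilon(\omega_+-\omega_-)=b-(A+b)\omega .
\]
Thus $\omega=b/(A+b)+O(\varepsilon^2)$, and both $\omega_\pm$ tend to $A/(2(A+b))>0$. For small $\varepsilon$ the first two atoms lie in $(-A,0)$. Then $H=\omega A^2$ and $D=\omega_-(b+\varepsilon)\varepsilon$.
\end{proof}

\paragraph{The chain.} Let $\sigma_i:=(-1)^i$. For $0\le i\le K$ define
\[
z_i:=F_0(2A,0)+F_i(0,\sigma_i)+F_{i+1}(-b,\sigma_i),
\]
where the second term is omitted for $i=0$ and the third for $i=K$. Our dataset consists of the pairs \eqref{eq:pairs} and the $K$ samples
\begin{equation}\label{eq:links}
\Big(\frac{4\delta}{\pi H^*}\,z_i,\ \sigma_i\Big),\qquad i\in[K].
\end{equation}
It has $7K+2$ points in dimension $3K+2$. The point $z_0$ serves as a test input.

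Consider a network of cost $\Pi\sqrt{K+1}$ which fits the pairs, with measures $\nu_0,\dots,\nu_K$. For $i\in[K]$, let $\nu_i'$ be the law of $\sigma_is$ under $\nu_i$, and put $H_i:=H(\nu_i')$ and $D_i:=D(\nu_i')$. Set $H_0:=0$ and $D_{K+1}:=0$. At $x=z_i$ we have $g_1\ge2A$. Since $\sigma_{i+1}=-\sigma_i$, we also have $g_2=\sigma_i(H_i+D_{i+1})$. So $|g_2|\le8\le4\delta g_1$, and \eqref{eq:formula} gives
\[
\sigma_if_\theta(z_i)=\frac\pi{4\delta}\,(H_i+D_{i+1}),\qquad0\le i\le K .
\]
The margin of the $i$th sample in \eqref{eq:links} is therefore $(H_i+D_{i+1})/H^*$.

Taking $\nu_0$ and all $\nu_i'$ equal to $\nu^*$ gives a network which fits the whole dataset. So the least cost is $\Pi\sqrt{K+1}$, the value $\gopt$ is positive and independent of the widths, and Proposition~\ref{prop:structure} applies to every fitting network of least cost. For such a network,
\[
H_i+D_{i+1}\ge H^*\qquad\text{for all }i\in[K].
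\]
If $D_{i+1}=0$, then Lemma~\ref{lm:moment} gives $\nu_i'=\nu^*$, and so $D_i=0$. Starting from $D_{K+1}=0$, we arrive at $D_1=0$. Hence \emph{every max-margin network vanishes at $z_0$.}

Now put $\varepsilon_1:=\varepsilon$ and $\varepsilon_{i+1}:=(C_1/c_1)\varepsilon_i^2$. Take the network of Proposition~\ref{prop:structure} with $\nu_0=\nu^*$ and $\nu_i'=\nu^{(\varepsilon_i)}$, which uses $3K+2$ atoms. It has cost $\Pi\sqrt{K+1}$ and fits all samples except the last one in \eqref{eq:links}. The margin of that sample is $1-O(\varepsilon_K^2)=1-O(\varepsilon^{2^K})$. The value of the network at $z_0$ is at least $\pi c_1\varepsilon/(4\delta)$. Rescaling its layers gives $\theta_\varepsilon\in\Sph$ which computes $\gopt$ times the same function. Thus $\Delta(\theta_\varepsilon)\le C\varepsilon^{2^K}$, and the input $z_0/\|z_0\|$ shows that $\dfun(\theta_\varepsilon)\ge c\varepsilon$. The last sentence of the theorem follows from $\dfun\le\sqrt L\,\dpar$ and Proposition~\ref{prop:aze}.

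\paragraph{Two layers and three classes.} We use the same dataset, with the labels $+1$ and $-1$ read as classes $1$ and $2$, and with
\[
\delta:=\sqrt3/4,\qquad A:=1/\delta,\qquad\Pi:=5/\sqrt6 .
\]
Again $\delta<1$ and $b=4/A<A$, so Lemmas~\ref{lm:lin} and~\ref{lm:moment} apply. Only Lemma~\ref{lm:two} must be replaced.

Let $U$ have columns $(1,1,-2)/\sqrt6$ and $(1,-1,0)/\sqrt2$. For a pair $(E,\pi_E)$, consider the $2\times2$ matrix $Z:=U^\top\sum_jo_j(v_j^E)^\top$. The four margin constraints of the pair read
\[
\sqrt2\,(\delta Z_{22}\pm Z_{21})\ge\pi_E,\qquad
\sqrt{3/2}\,(Z_{11}\pm\delta Z_{12})+(\delta Z_{22}\pm Z_{21})/\sqrt2\ge\pi_E .
\]
Averaging over the sign gives $Z_{22}\ge4\pi_E/\sqrt6$ and $Z_{11}+Z_{22}/4\ge2\pi_E/\sqrt6$. Hence
\[
\sum_j\|o_j\|\|v_j^E\|\ge\tr Z\ge\pi_E\Pi,
\]
which is \eqref{eq:perpair}. In case of equality all four constraints are tight, so $Z=\pi_E\diag(1,4)/\sqrt6$. Moreover $o_j$ is a nonnegative multiple of $Uv_j^E$ whenever $v_j^E\ne0$. This gives \eqref{eq:moments} with $c_0=1/\sqrt6$ and $U_E=U$.

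The form \eqref{eq:neuron} and the splitting into blocks follow as before, and now $f_\theta(x)=\pi c_0U(g_1,g_2)^\top$. So $f_\theta(x)_1-f_\theta(x)_2=\pi g_2/(4\delta)$, and the third output is the smallest when $|g_2|\le4\delta g_1$. This replaces \eqref{eq:formula}. For the converse, take $v_j=\sqrt{\pi c_0\omega}\,(1,s)$ and $o_j=Uv_j$. The chain argument is unchanged, applied to the difference of the first two outputs.\qed

\section{Concluding remarks}

For binary two-layer ReLU networks, the margin controls the bias with the same exponents on every dataset and at every width, and these exponents determine the worst-case speed of gradient flow. The reason is polyhedral: within one activation pattern an optimal neuron has only one possible direction, and the remaining freedom is in the masses. With a third layer or a third class, optimal neurons can turn continuously. The data can then make each group of neurons square the error of the previous one. In those settings a rate for the margin gives no data-independent exponent for the bias.

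Our constants come from Hoffman's lemma and from compactness, and unlike the constant for linear classifiers they are not explicit. The datasets in our lower bounds are finely tuned, and we make no claim about typical data. Theorem~\ref{thm:flow} concerns the continuous-time flow, and we have not treated gradient descent with finite steps.

\appendix
\section{Omitted technical proofs}

\begin{proof}[Proof of Lemma~\ref{lm:ray}]
The identity is the expansion of $\|w-az\|^2$. For the inequality, write
\[
aw-\tfrac12\|(a,w)\|^2z=a(w-az)+\tfrac12(a^2-\|w\|^2)z .
\]
Since $\big||a|-\|w\|\big|\le\|w-az\|$, the norm of the right side is at most $(\frac32|a|+\frac12\|w\|)\|w-az\|$. This is at most $2\|(a,w)\|\|w-az\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:lin}]
(a) Let $k:=(\ip w{u_+},\ip w{u_-})$, and let $N$ be the inverse of the Gram matrix of $u_+,u_-$. The projection of $w$ on their span has squared norm $k^\top Nk$, and $\|[w]\|^2=k_+^\top Nk_+$. If $k\ge0$, then $[w]$ is this projection. If $k\le0$, then $[w]=0$. In both cases the claim is clear. Otherwise the entries of $k$ have opposite signs. The matrix $N$ has positive diagonal and nonpositive off-diagonal entries, so replacing the negative entry of $k$ by zero strictly decreases $k^\top Nk$.

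(b) By symmetry we may assume that $t,u,u'\ge0$. If $\delta u'\le t$, the second term vanishes and (a) applies. So let $\delta u'>t$. The vector whose inner products with $u_+$ and $u_-$ are $1$ and $0$ has norm $\beta:=\sqrt{1+\delta^2}/(2\delta)$. Hence the second term equals $\beta(\delta u'-t)$.

If $t\le\delta u$, the first term equals $\beta(t+\delta u)$, and the sum is $\beta\delta(u+u')$. If $t>\delta u$, the first term equals $\|(t,u)\|\le2\beta t$, and the sum is at most $\frac12\|(t,u)\|+\beta\delta u'$. Since $\beta\delta\ge\frac12$, in both cases the sum is at most
\[
\beta\delta\big(\|(t,u)\|+u'\big)\le\sqrt{\frac{1+\delta^2}2}\;\|(t,u,u')\|<\|(t,u,u')\| .\qedhere
\]
\end{proof}

\end{document}
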